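# The Gradient Complexity of Group-Structured Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-structured adversarial training (GSAT) defends a model against an adversary whose perturbations of $m$ samples share a sparse support or a low-dimensional subspace. Farnia, Aghazadeh, Zou and Tse give an $O(\epsilon^{-2})$ iteration bound for finding an $\epsilon$-stationary point of the GSAT objective, which amounts to $O(m\epsilon^{-2})$ sample gradients. Later results on minimax optimization do not reduce the factor $m$. We give an algorithm that needs only $O(\sqrt{mr}\,\epsilon^{-2})$ sample gradients for small $\epsilon$, where $r\le m$ bounds the effective sparsity or rank of the perturbation. We also prove that, for $r$ at least a constant times $\log m$, no randomized algorithm does better. The two bounds match up to a constant factor, including their dependence on the smoothness and penalty parameters. Finally, we obtain the same saving over standard variance reduction when the groups are resampled from the training set.

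## 1 Introduction

In ordinary adversarial training, each example is attacked on its own. The robust loss is then an average over examples, and a learner can make progress after looking at a few of them (Sinha et al., 2018). Some perturbations do not fit this description. A change of cell type affects the same few genes in many samples, and batch effects move many samples along a few common directions.

Farnia et al. (2021) model such perturbations by penalizing the group norm or the nuclear norm of the perturbation matrix of $m$ samples. They solve the resulting nonsmooth minimax problem with GDADMM, a combination of gradient descent ascent (GDA) and ADMM. Their convergence theorem (Theorem 3) bounds the number of iterations by $O(\epsilon^{-2})$.

The exponent of $\epsilon$ is optimal even without an adversary (Carmon et al., 2020). However, every iteration differentiates all $m$ losses. For an uncoupled average, variance reduction lowers this to $\sqrt m$ losses per iteration (Fang et al., 2018). In GSAT, the perturbation of one sample depends on all the others, so even a single term of the robust gradient appears to need a full pass. We determine how much of this cost can be avoided.

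## 2 Contributions

Let $\beta$ be the smoothness of the losses, $\gamma$ the curvature of the quadratic penalty, and $\Delta$ the initial optimality gap. Let $r$ bound the effective dimension defined in Section 5. Under the condition $\beta\le\gamma/2$ of Farnia et al., for $C\log m\le r\le m$ and all sufficiently small $\epsilon$, we show that the optimal number of sample gradients is

$$
\Theta\!\left(\Big(\sqrt m+\frac{\beta}{\gamma}\sqrt{mr}\Big)\frac{\beta\Delta}{\epsilon^2}\right). \tag{1}
$$

- **Algorithm:** Theorem 1 attains (1) for both the group norm and the nuclear norm. It applies throughout the larger range $\beta<\gamma$.
- **Lower bound:** Theorem 2 shows that the second term of (1) is necessary for every randomized algorithm. The first term is the known cost of an uncoupled sum.
- **Resampled groups:** Theorem 3 carries the saving over to the expected objective over random groups.

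## 3 Related work

The closest work is Farnia et al. (2021). For nonconvex–strongly-concave problems with condition number $\kappa$, the full-gradient complexity is of order $\sqrt\kappa\,\epsilon^{-2}$ up to logarithms (Lin et al., 2020; Li et al., 2021; Zhang et al., 2021). Ke et al. (2026) give recent methods for composite minimax objectives. Applied to GSAT, all full-gradient methods pay $m$ sample gradients per iteration.

For finite-sum minimax problems, Zhou (2026) improves on Luo et al. (2020) and obtains $\tilde O(m+\min\{\sqrt m\,\kappa,m^{3/4}\sqrt\kappa\}\epsilon^{-2})$ under averaged smoothness. This is near-optimal for that class; see also Peng et al. (2026b). These results handle universal perturbations, where all samples share one maximization variable. For the two costs studied here, each loss depends on its own block of that variable. When $\beta\asymp\gamma$, the averaged condition number is then at least of order $\sqrt m$ in the worst case, and the bound is no better than $m\epsilon^{-2}$.

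Our algorithm borrows normalized steps from Fang et al. (2018), nested reference points from Zhou et al. (2018), and ridge leverage sampling from El Alaoui and Mahoney (2015). Zhang and Xiao (2019) apply variance reduction to the inner sums of an explicit composition. Our inner sum is defined by a fixed-point equation.

Our lower bound builds on the chain construction of Carmon et al. (2020) and the smooth progress indicator of Arjevani et al. (2023). Passing links of a chain through the maximization variable goes back to Li et al. (2021) and Zhang et al. (2021). Hiding a direction in a table of weakly biased signs is due to Peng et al. (2026a). Their Theorem 3.1 gives the lower bound $\Omega(\sqrt m\,\beta\Delta\epsilon^{-2})$ for randomized minimization of an average of $m$ individually $\beta$-smooth functions. We show that a structured adversary can amplify such a hidden signal by a factor $\sqrt r$.

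## 4 Preliminaries

### 4.1 Notation

For a matrix $X$ with $m$ rows, let $|X|=\|X\|_F/\sqrt m$. The group norm $\|X\|_{1,2}$ is the sum of the Euclidean norms of the columns, and $\|X\|_*$ is the nuclear norm. Scalar functions act on symmetric matrices through their eigenvalues. For a random variable or vector $x$, let $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$.

### 4.2 The GSAT Objective & Oracle Model

Let $\ell_i(w,\delta)$ be the loss of model $w$ on sample $i$ after $\delta\in\mathbb R^d$ is added to its features. The GSAT objective of a group is

$$
F(w)=\frac1m\max_{D\in\mathbb R^{m\times d}}\Big\{\sum_{i=1}^m\ell_i(w,\delta_i)-\frac\gamma2\|D\|_F^2-\tau g(D)\Big\}, \tag{2}
$$

where $\delta_i$ is row $i$ of $D$, $\tau>0$, and $g$ is the group norm or the nuclear norm. In the notation of Farnia et al., $\gamma=2\lambda(1-\alpha)$ and $\tau=\lambda\alpha$. This is the function analyzed in the proof of their Theorem 3.

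We assume that:

- each $\nabla\ell_i$ is $\beta$-Lipschitz in $(w,\delta)$, with $\beta\le\theta\gamma$ for a fixed $\theta<1$;
- $\|\nabla_\delta\ell_i\|\le L$ everywhere;
- $F(w_0)-\inf F\le\Delta$ at the initial point $w_0$.

The hypotheses of Farnia et al. imply the first two conditions with $\theta=1/2$. A *query* returns the value and gradient of one $\ell_i$ at an arbitrary point. We count queries, and algorithms may know the problem parameters.

Dividing (2) by $\gamma$ divides $\beta,L,\tau,\Delta,\epsilon$ by $\gamma$ and leaves our theorems unchanged. The algorithm and the proofs therefore take $\gamma=1$.

## 5 Effective Dimension of Group-structured Perturbations

Let $Z(w,D)$ be the *gradient matrix* whose row $i$ is

$$
(a_i,b_i)=\big(\nabla_w\ell_i(w,\delta_i),\nabla_\delta\ell_i(w,\delta_i)\big).
$$

Let $B(w,D)$ be its part with rows $b_i$, and put $\mathsf a(Z)=\frac1m\sum_i a_i$.

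For the nuclear norm, define $G(b)=bb^\top$. For the group norm, let $G(b)$ be the diagonal part of $bb^\top$. In both cases write $G(Z)=G(B)=\sum_iG(b_i)$. The proximal map of $\tau g$ soft-thresholds the singular values or the column norms, so it equals

$$
S(B)=B\,h(G(B)),\qquad h(x)=1-\frac{\tau}{\sqrt{\max\{x,\tau^2\}}}\in[0,1].
$$

For $\gamma=1$, the optimality condition of (2) says that its maximizer $D^*(w)$ is the fixed point of

$$
\Phi_w(D)=S(B(w,D)).
$$

Thus the samples interact only through the sum $G(B)$.

Write $Z^*(w)=Z(w,D^*(w))$ and $G^*(w)=G(Z^*(w))$. The *effective dimension* of the problem is

$$
r_{\rm eff}=\sup_w\ \operatorname{tr}\big[G^*(w)(G^*(w)+\tau^2I)^{-1}\big]\ \le\ \min\{d,\ mL^2/\tau^2\}.
$$

It is a soft count of the directions that the adversary can afford to attack. Each eigenvalue above $\tau^2$ contributes at least $1/2$. Hence $D^*(w)$ has at most $2r_{\rm eff}$ nonzero columns under the group norm, and rank at most $2r_{\rm eff}$ under the nuclear norm.

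## 6 Optimal Minimax Optimization for GSAT

### 6.1 Replay GDA

The algorithm computes models $w_t$ and matrices $H_t=h(\hat G_t)$, where $\hat G_t$ is a sampled estimate of $G(B(w_t,D_t))$. The perturbations are defined by

$$
D_{t+1}=B(w_t,D_t)H_t, \tag{3}
$$

but the algorithm does not compute them in full. Given the $w_t$ and $H_t$, each row of (3) evolves separately and contracts. A row can therefore be approximated by replaying its last few steps from an old value.

Given $R\in[1,m]$, set

$$
K=\lfloor\tfrac12\log_2(m/R)\rfloor,\qquad T=2^K,\qquad N_0=(K+1)T,\qquad s=c\epsilon/\beta.
$$

For $0\le j<K$, define a replay depth and a batch size by

$$
k_j=\Lambda(K-j),\qquad q_j=\lceil\zeta^{-2}R\,4^j(K-j)^4\rceil .
$$

The constants $c,\zeta\in(0,1)$ and $\Lambda\in\mathbb N$ depend only on $\theta$ and are chosen in the proof.

The algorithm runs in phases of $N_0$ steps, with time restarting at zero in each phase. It stores a full matrix $\bar D_t$ at every multiple $t$ of $T$. With $t_j=2^j\lfloor t/2^j\rfloor$, define approximations of $Z_t=Z(w_t,D_t)$ as follows.

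- Set $Y_K(t)=Z(w_{t_K},\bar D_{t_K})$.
- If $j<K$ and $t_j\le k_j$, set $Y_j(t)=Z_{t_j}$.
- If $j<K$ and $t_j>k_j$, run (3) from time $t_j-k_j$ to time $t_j$, starting from $\bar D_{t_K}$. If the result is $D'$, set $Y_j(t)=Z(w_{t_j},D')$.

For $j<K$, one row of $Y_j(t)$ costs at most $k_j+1$ queries.

**Algorithm 1 (one phase of Replay GDA).** The input is $(w_0,D_0)$ with $|D_0-D^*(w_0)|\le s$.

Set $\bar D_0=D_0$. In case (a) of Theorem 1, let $M=\tau^2I$ and $p_i=1/m$. In case (b), let $M=G(Z_0)+\tau^2I$ and choose probabilities $p_i\propto b_i^\top M^{-1}b_i+r/m$, using the rows of $Z_0$. For $t=0,\dots,N_0-1$:

1. If $T$ divides $t$, compute all of $Y_K(t)$ and set $\bar D_{t+T}=\Phi_{w_t}(\bar D_t)$.
2. For each $j<K$ such that $2^j$ divides $t$, draw $q_j$ independent indices from $p$. Compute the corresponding rows $(a_i,b_i)$ of $Y_j(t)$ and $(a_i',b_i')$ of $Y_{j+1}(t)$. Summing over the draws, set
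$$
\hat a^{(j)}=\frac1{q_j}\sum\frac{a_i-a_i'}{mp_i},\qquad
\hat G^{(j)}=\frac1{q_j}\sum\frac{G(b_i)-G(b_i')}{p_i}.
$$
For the other $j$, keep the previous estimates.
3. Set $\hat G_t=G(Y_K(t))+\sum_{j<K}\hat G^{(j)}$ and $H_t=h(\hat G_t)$.
4. Let $v_t$ be the projection of $\mathsf a(Y_K(t))+\sum_{j<K}\hat a^{(j)}$ onto the ball of radius $2\beta Ts/(1-\theta)^2$ around $\mathsf a(Y_K(t))$.
5. Set $w_{t+1}=w_t-sv_t/\|v_t\|$, with no move if $v_t=0$.

To obtain $D_0$, iterate $\Phi_{w_0}$. Start from zero in the first phase, and from the preceding $\bar D_{N_0}$ in later phases. Stop after $N=\lceil2\Delta/(s\epsilon)\rceil$ steps in total, and return a uniformly random one of the first $N$ iterates as $\hat w$.

**Theorem 1.** *Let $1\le r\le m$ and $R=\max\{1,r\beta^2/\gamma^2\}$. Suppose that either*

*(a) $mL^2/\tau^2\le r$, with $\epsilon>0$ arbitrary; or*

*(b) $r_{\rm eff}\le r$ and $0<\epsilon\le\tau/(m^{3/2}\log_2(2m))$.*

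*Then, for either cost, Replay GDA achieves $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ using at most*

$$
C_\theta\Big(m\log(2+L/\epsilon)+\sqrt{mR}\,\frac{\beta\Delta}{\epsilon^2}\Big)
$$

*queries, where $C_\theta$ depends only on $\theta$. With $R=m$ instead, the conclusion holds without (a) or (b).*

*Proof.* See Appendix A.1.

For fixed $\lambda,\alpha$ and $d\le m$, case (b) replaces the factor $m$ of GDADMM by at most $\sqrt{md}$. Case (a) is useful when $\tau=\tau_0\sqrt m$, the scaling under which duplicating every sample leaves $F$ unchanged. It then gives the factor $\sqrt m\,(1+L/\tau_0)$ in every dimension. Besides its queries, a step evaluates $h$ once. For the nuclear norm this takes a $d\times d$ eigendecomposition.

### 6.2 A Matching Lower Bound

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Suppose that $m\ge2$, $\beta\le\gamma/2$, and*

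$$
C\log m\le r\le m,\qquad
\epsilon\le c\,\frac{\beta\tau r}{\gamma m},\qquad
\frac{\beta\Delta}{\epsilon^2}\ge C\,\frac\gamma\beta\sqrt{\frac mr}.
$$

*For either cost and every randomized algorithm making at most*

$$
c\,\frac\beta\gamma\sqrt{mr}\,\frac{\beta\Delta}{\epsilon^2}
$$

*queries, there is an instance as in Section 4.2, with $w_0=0$, $d\le r$ and $L=\tau\sqrt{r/m}$, on which the output satisfies $\mathbb E\|\nabla F(\hat w)\|>\epsilon$.*

*Proof.* See Appendix A.2.

These instances meet the structural conditions of both (a) and (b). Losses that do not depend on $\delta$ meet them too, and for those the $\Omega(\sqrt m\,\beta\Delta\epsilon^{-2})$ bound of Peng et al. (2026a) applies. Together with Theorem 1, this proves (1). In particular, when $r=m$ and $\beta=\gamma/2$, variance reduction cannot improve on full gradients by more than a constant factor.

### 6.3 Resampled Groups

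The distributionally robust formulation of GSAT leads to $\bar F(w)=\mathbb E\,F_{\mathcal S}(w)$. Here $\mathcal S$ consists of $m$ independent uniform draws from the training set, and $F_{\mathcal S}$ is (2) for that group (Farnia et al., 2021, Theorem 2). The SPIDER method of Fang et al. (2018), with the immediate variance bound $L^2$, has leading cost $\tilde O(mL\beta\Delta\epsilon^{-3})$. The factor $m$ can again be replaced by $\sqrt{mR}$.

**Theorem 3.** *Suppose also that $\|\nabla\ell_i\|\le L$ for every training sample, and let $\Delta$ bound $\bar F(w_0)-\inf\bar F$. Put $r=\min\{d,m,mL^2/\tau^2\}$ and $R=\max\{1,r\beta^2/\gamma^2\}$. Then, for every $w$,*

$$
\mathbb E\|\nabla F_{\mathcal S}(w)-\nabla\bar F(w)\|^2\le C_\theta L^2R/m .
$$

*For $\epsilon\le L\sqrt{R/m}$, a point with $\mathbb E\|\nabla\bar F(\hat w)\|\le\epsilon$ can be found using at most*

$$
C_\theta\Big(\sqrt{mR}\,\frac{L\beta\Delta}{\epsilon^3}+\frac{RL^2}{\epsilon^2}\Big)\log(2+L/\epsilon)
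$$

*queries.*

*Proof.* See Appendix A.3.

## 7 Conclusion

Coupling perturbations through a group norm or nuclear norm multiplies the cost of finite-sum training by $1+(\beta/\gamma)\sqrt r$, up to constants. Some cases remain open. For $r<C\log m$, the upper and lower bounds can differ by a factor of order $\sqrt{\log m}$. We have not optimized the dependence on $\theta$ as $\theta\to1$, or the accuracy threshold in Theorem 1(b). We also have no matching lower bound for resampled groups.

## Appendix A: Proofs

Throughout, $\gamma=1$, so $\beta\le\theta$. The symbol $\lesssim$ hides constants that depend only on $\theta$.

### A.1 Proof of Theorem 1

Three lemmas precede the analysis of the algorithm.

**Lemma 1.** *The map $\Phi_w$ is a $\theta$-contraction, $|D^*(w)|\le L$, and $\nabla F(w)=\mathsf a(Z^*(w))$. The map $D^*$ is $\frac\theta{1-\theta}$-Lipschitz, and $Z^*$ and $\nabla F$ are $\frac\beta{1-\theta}$-Lipschitz. Matrices are measured in $|\cdot|$.*

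*Proof.* Smoothness gives

$$
|Z(w,D)-Z(w',D')|\le\beta(\|w-w'\|+|D-D'|).
$$

The proximal map $S$ is nonexpansive and $S(0)=0$, which proves the first two claims. Comparing fixed points gives

$$
|D^*(w)-D^*(w')|\le\theta\big(\|w-w'\|+|D^*(w)-D^*(w')|\big).
$$

The bounds for $D^*$ and $Z^*$ follow. The maximizer is unique and continuous, so Danskin's theorem gives the gradient formula. Finally, $\|\mathsf a(X)\|\le|X|$. ∎

For $M\succ0$ with eigenvalues $\mu_k$, define the Euclidean norm

$$
\|E\|_M^2=\sum_{k,l}\frac{E_{kl}^2}{\mu_k+\mu_l},
$$

with entries taken in an orthonormal eigenbasis of $M$. Both $\|uv^\top\|_M$ and $\|vu^\top\|_M$ are at most $\|M^{-1/2}u\|\,\|v\|$. For the group norm, $M$ and all estimates of $G$ are diagonal, and taking the diagonal part does not increase $\|\cdot\|_M$.

The next lemma controls an inexact proximal step. It does not require the estimate to be accurate or positive semidefinite. Its proof uses the standard device of working in two eigenbases (see Kittaneh, 1985).

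**Lemma 2.** *Let $G=G(B)$ and let $\hat G$ be symmetric, and diagonal for the group norm. If $M\preceq3(G+\tau^2I)$ or $M\preceq3(\hat G+\tau^2I)$, then*

$$
\|Bh(\hat G)-S(B)\|_F^2\le12\|\hat G-G\|_M^2 .
$$

*Proof.* Let $\varphi(x)=\max\{x,\tau^2\}$. For real $x,y$, put $u=\sqrt{\varphi(x)}$ and $v=\sqrt{\varphi(y)}$. Then

$$
\varphi(x)|h(x)-h(y)|=\frac{\tau u|u-v|}{v}\le|u^2-v^2|\le|x-y|.
$$

Since $h$ is nondecreasing,

$$
\varphi(x)(h(x)-h(y))^2\le(x-y)(h(x)-h(y)). \tag{4}
$$

Put $W=h(G)-h(\hat G)$, $E=G-\hat G$ and $J=\langle E,W\rangle$. Let $(x_k,u_k)$ and $(y_l,v_l)$ be orthonormal eigensystems of $G$ and $\hat G$. Then

$$
u_k^\top Wv_l=(h(x_k)-h(y_l))\,u_k^\top v_l,\qquad
u_k^\top Ev_l=(x_k-y_l)\,u_k^\top v_l .
$$

Summing (4) with weights $(u_k^\top v_l)^2$ gives $\operatorname{tr}(W\varphi(G)W)\le J$. By symmetry, $\operatorname{tr}(W\varphi(\hat G)W)\le J$.

As $x+\tau^2\le2\varphi(x)$, either hypothesis implies $\operatorname{tr}(WMW)\le6J$. Cauchy–Schwarz now gives

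$$
J\le\|E\|_M\sqrt{2\operatorname{tr}(WMW)}\le\|E\|_M\sqrt{12J}.
$$

Therefore $\|BW\|_F^2=\operatorname{tr}(WGW)\le J\le12\|E\|_M^2$. ∎

Fix a phase and condition on its input, so that $M$ and $p$ are fixed. Call a gradient matrix $Y$ with rows $(a_i,b_i)$ *regular* if

$$
M\preceq3(G(Y)+\tau^2I)\qquad\text{and}\qquad\|M^{-1/2}b_i\|^2\le18rp_i\ \text{ for all }i.
$$

**Lemma 3.** *We have $p_i\ge1/(9m)$. In case (a), every gradient matrix is regular. In case (b), $Y$ is regular if $\|Y-Z_0\|_F\le\tau\sqrt{r/m}$. For regular $Y$ and $Y'$,*

$$
\sum_ip_i^{-1}\|G(b_i)-G(b_i')\|_M^2\le72\,rm\,|Y-Y'|^2. \tag{5}
$$

*Proof.* Case (a) follows from $\|b_i\|^2/\tau^2\le r/m$.

For case (b), note that $G(B')\preceq2G(B)+2G(B'-B)$. Hence

$$
\|B-B'\|_F\le\tau\quad\Longrightarrow\quad G(B')+\tau^2I\preceq3(G(B)+\tau^2I). \tag{6}
$$

Let $B_0=B(w_0,D_0)$ and $B^*=B(w_0,D^*(w_0))$. We have $\|B_0-B^*\|_F\le\sqrt m\beta s\le\tau$, so (6) gives $M^{-1}\preceq3(G(B^*)+\tau^2I)^{-1}$. Thus

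$$
\|B_0M^{-1/2}\|_F\le\|B^*M^{-1/2}\|_F+1\le\sqrt{3r}+1\le\sqrt{8r}.
$$

Let $\pi_i$ be the squared norm of row $i$ of $B_0M^{-1/2}$. It follows that $p_i\ge(\pi_i+r/m)/(9r)$. For $Y$ as in the statement, (6) gives the first regularity condition. The second follows from $\|M^{-1/2}b_i\|^2\le2\pi_i+2r/m$.

Finally, write $bb^\top-b'b'^\top=b(b-b')^\top+(b-b')b'^\top$. This gives $\|G(b_i)-G(b_i')\|_M\le2\sqrt{18rp_i}\,\|b_i-b_i'\|$, which proves (5). ∎

The main task is to show that, at every step of a phase,

$$
\mathbb E\|v_t-\nabla F(w_t)\|\lesssim\beta s. \tag{7}
$$

**Step 1: deterministic bounds.** At multiples $t$ of $T$, Lemma 1 gives

$$
|\bar D_{t+T}-D^*(w_{t+T})|\le\theta|\bar D_t-D^*(w_t)|+\frac{\theta Ts}{1-\theta}.
$$

These errors are therefore at most $Ts/(1-\theta)^2$. For every $t$, it follows that

$$
|Y_K(t)-Z^*(w_t)|\le\frac{2\beta Ts}{(1-\theta)^2}. \tag{8}
$$

So the ball in line 4 contains $\nabla F(w_t)$. The projection does not increase the error, and always

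$$
\|v_t-\nabla F(w_t)\|\lesssim\beta Ts. \tag{9}
$$

If $K=0$, this proves (7) without (a) or (b). Assume now that $K\ge1$.

Given $\zeta$, choose $\Lambda$ so that $\theta^{\Lambda l}(1+\Lambda l)\le\zeta2^{-l}$ for all integers $l\ge1$. Until $\zeta$ is fixed in Step 2, hidden constants do not depend on $\zeta$ or $\Lambda$. Put

$$
x_t=|D_t-D^*(w_t)|,\qquad e_t=|D_{t+1}-\Phi_{w_t}(D_t)|,\qquad u_j=\max\{t_j-k_j,0\}.
$$

Then $x_0\le s$ and

$$
x_{t+1}\le\theta x_t+e_t+\frac{\theta s}{1-\theta}. \tag{10}
$$

Since $0\preceq H_t\preceq I$, each step of (3) is a $\theta$-contraction. When $u_j>0$, the replay starts at distance $\lesssim(T+k_j)s+x_{u_j}$ from $D_{u_j}$. When $u_j=0$, it is exact. Our choice of $\Lambda$ gives $\theta^{k_j}\le\zeta$ and $\theta^{k_j}(T+k_j)\le\zeta2^j$. Hence, for $j<K$,

$$
|Y_j(t)-Z_{t_j}|\lesssim\zeta\beta(2^js+x_{u_j}), \tag{11}
$$

and by Lemma 1,

$$
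|Y_j(t)-Z^*(w_t)|\lesssim\beta(2^js+x_{u_j}+x_{t_j}). \tag{12}
$$

**Step 2: an auxiliary process.** Run the phase with the same random indices and one change. Whenever one of $Y_0(t),\dots,Y_K(t)$ is not regular, use the exact matrix $H_t=h(G(Z_t))$, so that $e_t=0$. All bounds of Step 1 hold for this process. We prove by induction that it satisfies $\|e_t\|_{L^2}\le s$.

Suppose this holds at all times before $t$. By (10), $\|x_u\|_{L^2}\le s/(1-\theta)^2$ for $u\le t$. Then (8) and (12) give

$$
\big\||Y_j(t)-Z^*(w_t)|\big\|_{L^2}\lesssim2^j\beta s\qquad(0\le j\le K). \tag{13}
$$

Let $E_j=\hat G^{(j)}-G(Y_j(t))+G(Y_{j+1}(t))$. Let $\mathbf 1_j$ indicate that both $Y_j(t)$ and $Y_{j+1}(t)$ are regular. These two matrices equal $Y_j(t_j)$ and $Y_{j+1}(t_j)$, and are determined before the draws at time $t_j$. Conditioning on the history before those draws, and using (5) and (13), we obtain

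$$
\big\|\mathbf 1_j\|E_j\|_M\big\|_{L^2}\lesssim\sqrt{rm/q_j}\;2^j\beta s .
$$

By telescoping, $\hat G_t-G(Y_0(t))=\sum_jE_j$. Apply Lemma 2 to $Y_0(t)$. Since $S$ and multiplication by $H_t$ are nonexpansive,

$$
e_t\le2|Z_t-Y_0(t)|+\sqrt{12/m}\sum_{j<K}\mathbf 1_j\|E_j\|_M .
$$

This also holds when some matrix is not regular, because then $e_t=0$. By (11) and $\beta^2r\le R$,

$$
\|e_t\|_{L^2}\lesssim\zeta\beta s+\zeta s\,\beta\sqrt{r/R}\sum_{j<K}(K-j)^{-2}\lesssim\zeta s .
$$

Fix $\zeta$ small enough that this is at most $s$. The induction is complete, and (13) holds at all times.

Since $p_i\ge1/(9m)$, the conditional variance of $\hat a^{(j)}$ is at most $9|Y_j(t)-Y_{j+1}(t)|^2/q_j$. The same telescoping argument gives

$$
\|v_t-\nabla F(w_t)\|_{L^2}\lesssim\beta s+\sum_{j<K}\frac{2^j\beta s}{\sqrt{q_j}}\lesssim\beta s
$$

for the auxiliary process.

**Step 3: comparison with the algorithm.** In case (a), the two processes are identical. In case (b), let $X=\max_{t<N_0}x_t$ in the auxiliary process. Then $\mathbb EX^2\lesssim N_0s^2$, so

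$$
\Pr(X>N_0s)\lesssim1/N_0 .
$$

Suppose $X\le N_0s$. By (8), (12), Lemma 1 and $N_0\le\sqrt m\log_2(2m)$, all $j$ and $t$ satisfy

$$
\|Y_j(t)-Z_0\|_F\lesssim\sqrt m\,\beta N_0s\le c\epsilon\,m\log_2(2m)\le c\tau/\sqrt m .
$$

For small $c$, Lemma 3 makes all these matrices regular, so the processes agree throughout the phase. By (9), the event $X>N_0s$ contributes $\lesssim\beta Ts/N_0\le\beta s$ to the expected error. This proves (7).

**Step 4: descent.** By Lemma 1, a normalized step satisfies

$$
F(w_{t+1})\le F(w_t)-s\|\nabla F(w_t)\|+2s\|v_t-\nabla F(w_t)\|+\frac{\beta s^2}{2(1-\theta)} .
$$

Sum over all $N$ steps and use (7). For small enough $c$,

$$
\mathbb E\|\nabla F(\hat w)\|\le\frac\Delta{sN}+O_\theta(\beta s)\le\frac\epsilon2+O_\theta(c\epsilon)\le\epsilon .
$$

**Step 5: query count.** The $T$ steps starting at a full pass use at most

$$
m+\sum_{j<K}2^{K-j}\cdot2q_j(k_j+1)\lesssim m+RT^2\sum_{l\ge1}2^{-l}l^5\lesssim m
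$$

queries. After a completed phase, reducing the error of $\bar D_{N_0}$ from $Ts/(1-\theta)^2$ to $s$ takes $\lesssim K+1$ full passes. This is of the same order as the bound for the phase itself. The first initialization takes $\lesssim\log(2+L/\epsilon)$ passes, since $|D^*|\le L$ and $s\ge c\epsilon$.

The total is $\lesssim m\log(2+L/\epsilon)+mN/T$. Since $m/T\le2\sqrt{mR}$, the theorem follows. ∎

### A.2 Proof of Theorem 2

Symbols introduced in this subsection are local to it, and all constants are universal. We build a chain of hidden directions. One set of samples, the *senders*, stores every second direction as weakly biased signs. The inner maximization adds up these signs and passes the result to another set, the *receivers*.

Let $d$ be the largest power of two with $d\le r/32$. Let $n$ be the largest power of four with $2nd\le m$, and put $\rho=n^{-1/2}$. For large $C$,

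$$
n\ge16,\qquad m/8<nd\le m/2,\qquad \rho\asymp\sqrt{r/m},\qquad d\ge\max\{200,16\log m\}.
$$

Choose $nd$ senders, divided into blocks $I_1,\dots,I_d$ of size $n$. Choose another $nd$ samples as receivers.

For $t=1,\dots,2N$, let $d_t=d$ if $t$ is even and $d_t=d'$ if $t$ is odd. The integers $N$ and $d'$ are chosen below. Draw independent uniform *keys* $k_t\in\{\pm1\}^{d_t}$. For even $t$, give the senders signs $\sigma_{t,i}$ that are uniform subject to

$$
\sum_{i\in I_j}\sigma_{t,i}=\sqrt n\,k_{t,j},
$$

independently over $t$ and $j$ given the keys.

**Lemma 4.** *Fix an even $t$ and let $J=\lfloor nd/2000\rfloor$. A procedure adaptively reads at most $J$ of the signs $\sigma_{t,i}$ and then lists $J$ vectors in $[-1,1]^d$. The probability that some listed $z$ has $\langle k_t,z\rangle\ge d/2$ is at most $1/8$.*

*Proof.* We may assume that no sign is read twice. Append $k_{t,j}$ to the transcript as soon as $n/4$ signs of $I_j$ have been read.

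Define a reference transcript, independent of $k_t$, as follows. The first $n/4$ signs of a block are drawn without replacement from a block with sum zero. The appended bit is a fair coin. Later signs follow the true conditional law given the transcript.

Suppose $l<n/4$ signs of a block have been read, with sum $\Sigma$. The next sign has true mean $(\sqrt nk_{t,j}-\Sigma)/(n-l)$ and reference mean $-\Sigma/(n-l)\in[-1/3,1/3]$. The relative entropy of this step is at most its $\chi^2$-divergence, which is at most

$$
\frac{n/(n-l)^2}{1-1/9}\le\frac2n .
$$

Each of the at most $4J/n$ appended bits contributes $\log2$, and later signs contribute zero. By the chain rule, the relative entropy between the two joint laws of key and transcript is at most $5J/n\le d/400$.

Under the reference law, Hoeffding's inequality bounds the success probability by $Je^{-d/8}\le e^{-d/16}$. By data processing, the true success probability is at most

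$$
\frac{d/400+\log2}{d/16}<\frac18 .\qquad∎
$$

**Step 1: the chain.** For $y=(y_1,\dots,y_{2N})$ with $y_t\in\mathbb R^{d_t}$, define

$$
z_{t,j}=\tanh(\sqrt{d_t}\,y_{t,j}),\qquad x_t=\langle k_t,z_t\rangle/d_t,\qquad x_{-1}=x_0=1 .
$$

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Put $A_t=\Psi(x_{t-2})\Psi(x_{t-1})$ and

$$
f(y)=-\sum_{t=1}^{2N}A_t^2(1+x_t)+\frac1{10}\sum_{t=1}^{2N}\frac1{d_t}\sum_{j=1}^{d_t}\log\cosh(\sqrt{d_t}\,y_{t,j}).
$$

Then $f(0)=-1$ and $f\ge-4N$. We claim that

$$
\min_tx_t<3/4\quad\Longrightarrow\quad\|\nabla f(y)\|\ge1/40. \tag{14}
$$

Take the first $t$ with $x_t<3/4$. Then $A_t=1$. Since $\Psi$ is nondecreasing and all $1+x_u\ge0$, the first term of $f$ has derivative at most $-1$ in $x_t$. Writing $u_j=k_{t,j}z_{t,j}$, we get

$$
k_{t,j}\sqrt{d_t}\,\frac{\partial f}{\partial y_{t,j}}\le-(1-u_j^2)+\frac{u_j}{10}.
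$$

The right side is convex and equals $-1/10$ at both $-1$ and $0.9$. The $u_j$ have mean below $3/4$, so a fraction greater than $0.15/1.9>1/16$ of them lie in $[-1,0.9]$. This proves (14).

Let $\Gamma(x)=\Psi(x+3/8)$. For even $t$, define

$$
\chi_t=A_t\Big[1-\Psi\big(\|(\Gamma(x_u))_{u>t,\ u\text{ odd}}\|\big)\Big].
$$

These functions have disjoint closed supports. Indeed, for even $t<t'$, the support of $\chi_{t'}$ requires $x_{t'-1}\ge1/2$, while that of $\chi_t$ requires $x_{t'-1}\le3/8$. With sums over even $t$, put

$$
\chi=\sum_t\chi_t,\qquad\phi_j=-\sum_t\chi_tz_{t,j},\qquad\nu_j=\sum_t\chi_tk_{t,j}.
$$

Disjointness gives

$$
\nu_j^2=\chi^2,\qquad\frac1d\sum_j\phi_j\nu_j=-\sum_t\chi_t^2x_t. \tag{15}
$$

Call a smooth function *tame* if its value, gradient norm and Hessian operator norm are bounded by a universal constant. Each $x_t$ is tame. Each $\chi_t$ is tame too, because $v\mapsto\Psi(\|v\|)$ is tame in every dimension and its arguments are tame functions of disjoint blocks. The Hessian of $f$ is universally bounded, since each term of its first sum is tame and involves at most three consecutive blocks.

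We also use the following rule. If $Q_1,\dots,Q_d$ have uniformly bounded derivatives of orders zero to two on $[0,1]\times\mathbb R^2$, then

$$
(y,e)\mapsto\frac1d\sum_jQ_j\big(\chi_t(y),\sqrt d\,y_{t,j},\sqrt d\,e_j\big)\quad\text{is tame.} \tag{16}
$$

To see this, first regard $\chi_t$ as a free variable. The gradient has one entry of size $O(1)$ and $2d$ entries of size $O(d^{-1/2})$. The Hessian has one row and column of that form, and otherwise consists of bounded $2\times2$ diagonal blocks. Now compose with the tame function $\chi_t$. Near any point at most one $\chi_t$ is nonzero, so (16) also applies to the averages involving $\chi,\phi_j,\nu_j$ below.

**Step 2: the losses.** Define $U\in\mathbb R^{m\times d}$ as follows. A sender in $I_j$ has the $j$th standard basis vector as its row. The receivers have the rows of a $d\times d$ Hadamard matrix divided by $\sqrt d$, each repeated $n$ times. All other rows are zero. Put $\xi_{ij}=\sum_t\chi_t\sigma_{t,i}$ for senders, $\xi_{ij}=\phi_j$ for receivers, and $\xi_{ij}=0$ otherwise.

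For a small universal constant $c_0$ and a length scale $\eta>0$, set

$$
a=c_0\beta\eta,\qquad b=\tau\sqrt{2/n},\qquad\kappa=a/b,\qquad\mu=\frac{a^2nd\rho}{4m}.
$$

Choose $\eta$ so that $\mu/\eta=200\epsilon$, and let $N=\lfloor\Delta/(4\mu)\rfloor$. For fixed $c_0$ and large $C$, the hypotheses give $N\ge1$ and

$$
\kappa\asymp\frac{\epsilon m}{\beta\tau r},\qquad
\mu\asymp\frac{\epsilon^2}{\beta^2\rho},\qquad
N\asymp\beta\rho\,\frac{\beta\Delta}{\epsilon^2}. \tag{17}
$$

By taking $c$ small, we may assume that $\kappa$ is below any given universal constant.

Define

$$
P_\kappa(u,v,e)=\frac1{\kappa^2}\Big[\frac12\Big(2\sqrt{1+\kappa(v+e)+\kappa^2(u^2+v^2)/2}-1\Big)^2-\frac12-\kappa(v+e)\Big].
$$

We have $\frac12(2\sqrt{1+X}-1)^2=\frac12+X+\frac14X^2+O(X^3)$. So $P$ extends to a jointly analytic function near $\{|\kappa|\le1/4\}\times[-1,1]^3$, with

$$
P_0=(u^2+v^2)/2+(v+e)^2/4 .
$$

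It follows that

$$
P_\kappa(u,v,e)=P_\kappa(u,v,0)+\frac{ve}2+\frac{e^2}4+\kappa e\,E_\kappa(u,v,e) \tag{18}
$$

with $E$ jointly smooth, because the remainder vanishes both when $\kappa=0$ and when $e=0$. Set

$$
V(y)=\mu\Big(f+\sum_t\chi_t^2x_t\Big)-\frac{2\mu}{\rho d}\sum_j\Big(P_\kappa(\chi,\phi_j,0)+\frac{\rho^2\chi^2}4\Big).
$$

Fix a tame $\psi:\mathbb R\to\mathbb R$ with $0\le\psi'\le1$ and $\psi(x)=x$ on $[-2,2]$. Writing $\delta^{(j)}$ for coordinate $j$ of $\delta$, define

$$
\ell_i(\eta y,\delta)=b\langle U_i,\delta\rangle
+a\eta\sum_{j:\,U_{ij}\ne0}U_{ij}^2\,\xi_{ij}(y)\,\psi\Big(\frac{\delta^{(j)}-bU_{ij}/2}{\eta U_{ij}}\Big)+V(y).
$$

The sum over $j$ is tame in $(y,\delta/\eta)$. For a sender it has a single term, and for a receiver we use (16). By (16), $V$ has Hessian $O(\mu/\rho)=O(a^2)$ in $y$. The Hessian of $\ell_i$ in $(w,\delta)$ is therefore

$$
O(a/\eta+a^2/\eta^2)=O(c_0\beta),
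$$

which is at most $\beta$ for small $c_0$. Moreover,

$$
\|\nabla_\delta\ell_i\|\le b+a\le2\tau/\sqrt n\le\tau\sqrt{32d/m}\le\tau\sqrt{r/m}.
$$

These losses form a GSAT instance if each sample has feature vector zero and its own label.

**Step 3: the robust objective.** Let $B_{ij}=U_{ij}(b+a\xi_{ij})$. On the senders, different columns of $B$ have disjoint supports. On the receivers, they are multiples of orthogonal columns. Thus $B^\top B$ is diagonal, and $S(B)$ is the same for both costs. Column $j$ has squared norm $4\tau^2(1+X_j)$, where

$$
X_j=\kappa(\phi_j+\rho\nu_j)+\kappa^2(\chi^2+\phi_j^2)/2 .
$$

The map $S$ multiplies this column by $1-1/(2\sqrt{1+X_j})=1/2+O(\kappa)$. For small $c_0$, therefore,

$$
|S(B)_{ij}-bU_{ij}/2|=O(a)|U_{ij}|\le\eta|U_{ij}| .
$$

At $D=S(B)$, every argument of $\psi$ lies in $[-1,1]$, and so $B(\eta y,D)=B$. Hence $S(B)$ is the fixed point $D^*(\eta y)$.

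At this point, $\langle B,D\rangle-\frac12\|D\|_F^2-\tau g(D)=\frac12\|S(B)\|_F^2$. Also $\sum_iU_{ij}^2\xi_{ij}=n(\phi_j+\rho\nu_j)$ and $abn/2=\kappa\tau^2$. Consequently,

$$
\begin{aligned}
F(\eta y)&=\frac{\tau^2}m\sum_j\Big[\frac12\big(2\sqrt{1+X_j}-1\big)^2-\kappa(\phi_j+\rho\nu_j)\Big]+V(y)\\
&=\frac{d\tau^2}{2m}+\frac{2\mu}{\rho d}\sum_jP_\kappa(\chi,\phi_j,\rho\nu_j)+V(y)\\
&=\frac{d\tau^2}{2m}+\mu f(y)+\mu\kappa\cdot\frac2d\sum_j\nu_jE_\kappa(\chi,\phi_j,\rho\nu_j).
\end{aligned}
$$

The last line uses (15) and (18). Its final average is tame by (16). For small $\kappa$, we obtain $F(0)-\inf F\le4\mu N\le\Delta$. By (14),

$$
\min_tx_t<3/4\quad\Longrightarrow\quad\|\nabla F(\eta y)\|\ge\frac{\mu}{80\eta}=\frac52\epsilon. \tag{19}
$$

**Step 4: counting queries.** Fix the random seed of the algorithm, and treat its output as one additional query. We simulate it in a game with stages $t=2,4,\dots,2N$.

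At the start of stage $t$, the simulator knows the keys and signs with indices below $t$. A query to sample $i$ reveals $\sigma_{t,i}$ if $i$ is a sender. It also reveals whether $x_t\ge1/2$ at the queried point. If so, the stage ends, and the simulator receives all keys and signs with indices at most $t+1$.

Call a query in stage $t$ *exceptional* if $x_u\ge1/8$ for some odd $u>t$. Near any other query, $\Gamma(x_u)=\Psi(x_u)=0$ for all odd $u>t$. This has two consequences.

- We have $A_u=0$ for $u\ge t+2$, and $\chi_t=A_t$. So $\ell_i$ locally involves only $k_1,\dots,k_{t+1}$ and the signs $\sigma_{u,i}$ with $u\le t$.
- If also $x_t<1/2$, then $A_{t+1}=0$ locally. The terms $-A_t^2x_t$ and $\chi_t^2x_t$ in $V$ cancel, so $k_t$ and $k_{t+1}$ do not appear.

The simulator answers every query with these local formulas, which use only information it has received. Its queries coincide with those of the real algorithm until an exceptional query has occurred.

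In the game, the odd keys beyond the current stage are independent of the simulator's view. By Hoeffding's inequality, each query is exceptional with probability at most $Ne^{-d'/128}$. Choose $d'$ so large that any of the first $JN$ queries is exceptional with total probability at most $1/4$.

Call a stage *short* if it ends within $J$ of its queries. When stage $t$ starts, $(k_t,\sigma_t)$ is independent of the view. Consider the next $J$ queries that the simulator would make if it were always told that $x_t<1/2$. They read at most $J$ signs and list at most $J$ vectors $z_t$. The stage is short only if one of these vectors has $\langle k_t,z_t\rangle\ge d/2$. By Lemma 4, this has probability at most $1/8$.

Finishing the game within $JN/2$ queries requires at least $N/2$ short stages. By Markov's inequality, this has probability at most $1/4$.

So suppose the algorithm makes at most $JN/2$ queries, including its output. With probability at least $1/2$, the game is unfinished and no query is exceptional. If the output is given in stage $t$, then either $x_t<1/2$, or $t<2N$ and $x_{t+1}<1/8$. In both cases (19) applies.

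Averaging over the seed, we find an instance with $\mathbb E\|\nabla F(\hat w)\|\ge5\epsilon/4$. By (17), $JN\asymp\beta\sqrt{mr}\,\beta\Delta/\epsilon^2$, which proves the theorem. ∎

### A.3 Proof of Theorem 3

Fix $w$, and let $n$ be the size of the training set. Solve (2) for all $n$ samples, with $\tau$ replaced by $\tau\sqrt{n/m}$. Denote the optimal perturbations by $\delta_i^\circ$, and put $(a_i^\circ,b_i^\circ)=\nabla\ell_i(w,\delta_i^\circ)$. In terms of the original function $h$, the fixed-point equation reads

$$
\delta_i^\circ=h(\bar G)b_i^\circ,\qquad\bar G=\frac mn\sum_{i=1}^nG(b_i^\circ).
$$

For a random group $\mathcal S$, collect the corresponding rows in $D^\circ$ and $B^\circ$. Then $G(B^\circ)$ is a sum of $m$ independent terms and has mean $\bar G$. With $M=\bar G+\tau^2I$ and $i$ uniform,

$$
\mathbb E\|G(B^\circ)-\bar G\|_M^2\le mL^2\,\mathbb E\|M^{-1/2}b_i^\circ\|^2
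=L^2\operatorname{tr}(\bar GM^{-1})\le L^2\min\{d,mL^2/\tau^2\}.
$$

The fixed-point residual for this group is

$$
D^\circ-\Phi_w(D^\circ)=B^\circ\big(h(\bar G)-h(G(B^\circ))\big).
$$

Its squared Frobenius norm is always at most $mL^2$. Combining this with Lemma 2, under its second hypothesis, gives $\mathbb E|D^\circ-\Phi_w(D^\circ)|^2\le12L^2r/m$. By contraction, $\mathbb E|D^\circ-D^*(w)|^2\lesssim L^2r/m$.

The gradient $\nabla F_{\mathcal S}(w)$ is within $\beta|D^\circ-D^*(w)|$ of $\frac1m\sum_{i\in\mathcal S}a_i^\circ$. That average has variance at most $L^2/m$. Hence the variance of $\nabla F_{\mathcal S}(w)$ is $\lesssim(1+\beta^2r)L^2/m$, which is the first claim.

For the second claim, we use the estimator of Fang et al. (2018), with normalized steps of length $s=c\epsilon/\beta$. Let $T=\lceil L\sqrt{R/m}/\epsilon\rceil$. Every $T$ steps, let $v_t$ be the average gradient of $\lceil T^2/c^2\rceil$ fresh groups. At the other steps, add to $v_{t-1}$ the average of $\nabla F_{\mathcal S}(w_t)-\nabla F_{\mathcal S}(w_{t-1})$ over $T$ fresh groups.

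The sampling errors between resets are martingale differences. By the first claim and Lemma 1, their total variance is

$$
\lesssim c^2\epsilon^2+T\cdot\beta^2s^2/T\lesssim c^2\epsilon^2 .
$$

Compute each group gradient to accuracy $c\epsilon/T$ by iterating $\Phi_w$ from zero. This takes $\lesssim m\log(2+L/\epsilon)$ queries per gradient, and adds at most $2c\epsilon$ to the error of $v_t$.

For small $c$, Step 4 of Appendix A.1 now gives $\mathbb E\|\nabla\bar F(\hat w)\|\le\epsilon$ after $N=\lceil2\Delta/(s\epsilon)\rceil$ steps. These steps use $\lesssim T^2+NT$ group gradients. Since $T\le2L\sqrt{R/m}/\epsilon$, the stated bound follows. ∎
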